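# POLYNOMIAL SMOOTHED BOUNDS FOR EVERY PIVOT RULE IN REGULARIZED ACTIVE SET METHODS FOR CONVEX PROGRAMMING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A feasible variable metric method is given for minimizing a smooth, uniformly convex function of $n$ variables under $m$ normalized linear inequalities. In small stages, the method deforms the squared distance from an interior starting point into the objective function. The candidate for leaving the active set may be chosen by any rule.

Suppose that the right-hand sides are independent random variables with densities at most $\phi$, and that the solution is within distance $D$ of the starting point. Then the expected number of active set changes is at most $n+20m\phi DL^2$, where $L$ is logarithmic in the data. This bound holds for all pivot rules simultaneously and does not involve the conditioning of the constraint matrix. For this method it is sharp in $\phi D$ up to logarithms. The expected number of iterations until the final active set is reached is polynomial in these quantities and the condition number of the objective. If the Hessian is Lipschitz continuous, convergence is then superlinear.

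For nonlinear convex Lipschitz constraints a corresponding bound is proved for regularized dual exchange methods. With Laplace noise it is $O(n\phi DL)$, whatever the number of constraints.

AMS Subject Classification: 90C25, 90C30, 90C53, 68Q25

Key Words: active set method, pivot rule, smoothed analysis, variable metric method, superlinear convergence

## SIGNIFICANCE AND EXPLANATION

An active set method guesses which inequalities hold as equations at the solution, minimizes under these equations, and then corrects the guess. Classical theory shows, under suitable assumptions, that the corrections eventually stop and that convergence is fast from then on. It does not say how many corrections are needed, and their number can be exponential.

For convex problems two measures together make the average number polynomial. One is a small random change of the right-hand sides, which may be present in the data or added by the program. The other is to approach the objective function gradually from a trivial one. The bound then holds however the constraint to be corrected is chosen.

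## 1. Introduction

Variable metric methods for linear constraints go back to Goldfarb [7] and to Gill and Murray [6]. Ritter [15] gave a factorized BFGS version. For a uniformly convex objective with Lipschitz continuous Hessian and independent active gradients, he proved that the active set is eventually constant and that convergence is superlinear. His argument gives no estimate of the time at which this happens. With a linear objective his iteration is a simplex method, for which exponential examples are known [10].

Spielman and Teng [16] showed that the shadow vertex simplex method needs polynomially many pivots on average if the data are slightly perturbed. Their bound has been improved several times [5], most recently by Bach and Huiberts [2]. Perturbations of the right-hand side alone were used by Kelner and Spielman [9] and by Bach, Black, Huiberts and Kafer [1]. Li and Singer [11] treated the piecewise linear solution path of the Lasso. These results concern linear or quadratic objectives, and the pivots are dictated by a parametric path.

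In this paper polynomial smoothed bounds are obtained for general convex objectives and arbitrary pivot rules. Noise alone cannot achieve this. The cube $0\le x_1\le1$, $x_{i-1}/4\le x_i\le1-x_{i-1}/4$ keeps its monotone path through all vertices when its right-hand sides are moved by a small constant (compare [1, Section 1.2]). We therefore add a quadratic regularizing term, as in [12], and remove it slowly, starting from a known interior point. Theorems 1 and 2 treat the resulting modification of Ritter's method. Theorem 3 treats exchange methods for nonlinear convex constraints.

The main step is to count all faces whose minimizers are feasible and nearly optimal (Lemma 4). The device of deleting some constraints and exposing their random data last occurs, in other settings, in [3] and [11].

The bounds are polynomial in the reciprocal of the noise level, not in its logarithm. For linear programs their dependence on the noise is weaker than that in [2]. Nothing is claimed for the simplex method or for Ritter's method without regularization. Arithmetic is exact throughout.

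## 2. General description of the algorithm

The problem is to minimize $F(x)$, $x\in E^n$, on
$$R=\{x\mid a_i'x\le b_i,\ i\in M\},\qquad M=\{1,\dots,m\},\qquad \|a_i\|\le1 .$$

**Assumption 1:** $F$ is twice continuously differentiable, and its Hessian satisfies
$$\|x\|^2\le x'G(y)x\le\kappa\|x\|^2\quad\text{for all }x,y\in E^n .$$

The lower constant is made equal to one by scaling $F$. Merely convex functions are covered by Remark i) in Section 3.

**Assumption 2:** The function $F$, the vectors $a_i$, a point $x_0$ and numbers $0<\rho\le D$ are fixed. The $b_i$ are independent random variables with densities bounded by $\phi$.

We call $b$ *admissible* if $b_i-a_i'x_0\ge\rho$ for all $i$ and the optimal solution $z$ satisfies $\|z-x_0\|\le D$. The algorithm is run only for admissible $b$, and all its counts are defined to be zero otherwise. Bounds conditional on admissibility follow on division by its probability.

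Dependent rows can be active together only if $b$ satisfies a nontrivial linear equation. Hence, with probability one, the active gradients are independent at every feasible point. We discard the exceptional $b$.

A function $\Phi$ is called *strongly convex* if $\Phi(x)-\frac12\|x\|^2$ is convex. The following standard facts are used repeatedly.

**Lemma 1:** Let $w$ minimize a strongly convex function $\Phi$ on a closed convex set $C$. Then
$$\tfrac12\|x-w\|^2\le\Phi(x)-\Phi(w)\quad\text{for }x\in C. \tag{2.1}$$
If $x$ minimizes $\Phi(y)-r'y$ on $C$, then
$$\|x-w\|\le\|r\|,\qquad \Phi(x)-\Phi(w)\le\tfrac12\|r\|^2 . \tag{2.2}$$

**Proof:** The optimality condition at $w$ and strong convexity give (2.1). Applied to $\Phi(y)-r'y$, inequality (2.1) gives $\Phi(x)-\Phi(w)\le\|r\|\,\|x-w\|-\frac12\|x-w\|^2$. Together these imply (2.2). ∎

Put $\gamma=\|\nabla F(x_0)\|$. For $0<\theta\le\frac12$ define
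$$\delta=2\theta D,\qquad U=\max\{1,\gamma/(2\theta\rho)\},\qquad L=3+\ln U .$$
We choose $\theta$ so small that
$$m\phi\delta L\le\tfrac18 . \tag{2.3}$$
The largest such $\theta$ equals $\frac12$ or satisfies $1/\theta=16m\phi DL$. For this choice
$$L=O\big(\ln(2+(1+m\phi D)\gamma/\rho)\big).$$

Let $K\ge0$ be the least integer with $(1+\theta)^{-K}\gamma\le\delta$. Since $\gamma/\delta\le U$ and $\theta\le\frac54\ln(1+\theta)$,
$$\theta(K+1)\le\tfrac54L . \tag{2.4}$$
In *stage* $k=0,\dots,K$ the algorithm works with
$$F_k(x)=\alpha_kF(x)+\tfrac12(1-\alpha_k)\|x-x_0\|^2,\qquad \alpha_k=(1+\theta)^{k-K}.$$
Every $F_k$ satisfies Assumption 1, $F_K=F$, and
$$F_{k+1}(x)=(1+\theta)F_k(x)-\tfrac12\theta\|x-x_0\|^2 . \tag{2.5}$$

Let $z_k$ minimize $F_k$ on $R$, with multipliers $u_i\ge0$, so that $\nabla F_k(z_k)+\sum u_ia_i=0$. Then
$$\|z_k-x_0\|\le D,\qquad u_i\le U\delta . \tag{2.6}$$
For $k<K$ the first bound follows from $F_k(z_k)\le F_k(z)$ and $F(z_k)\ge F(z)$. The second follows from
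$$\rho\sum u_i\le\sum u_i(b_i-a_i'x_0)=\nabla F_k(z_k)'(x_0-z_k)\le\nabla F_k(x_0)'(x_0-z_k)\le\gamma D .$$

Let $x_j$ be an iterate of stage $k$, let $I$ be its active set, and put $T=\{x\mid a_i'x=0,\ i\in I\}$. As in [15] we store $n$ vectors:

- the vectors $c_i$, $i\in I$, which are orthogonal to $T$ and satisfy $a_i'c_i=1$ and $a_l'c_i=0$ for $l\in I-\{i\}$;
- a basis of $T$, which forms the columns of a matrix $Z$.

The matrix $H=ZZ'$ approximates the inverse Hessian on $T$. With $g_j=\nabla F_k(x_j)$ set
$$\lambda_i=c_i'g_j,\qquad \hat g_j=g_j-\sum_{i\in I}\lambda_ia_i,\qquad r_j=\hat g_j+\sum_{i\in I}\max\{\lambda_i,0\}\,a_i . \tag{2.7}$$
Then $\hat g_j$ is the projection of $g_j$ onto $T$, and $x_j$ minimizes $F_k(y)-r_j'y$ on $R$. A stage $k<K$ ends when $\|r_j\|\le\delta/4$.

Steps have the form $x_j-\sigma s$ with $g_j's>0$. The step size is that of [14, 15]. Fix $0<\delta_1<\delta_2<1$ with $\delta_1<\frac12$, and find $\hat\sigma>0$ such that
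$$F_k(x_j-\hat\sigma s)\le F_k(x_j)-\delta_1\hat\sigma g_j's,\qquad \nabla F_k(x_j-\hat\sigma s)'s\le\delta_2g_j's . \tag{2.8}$$
The value $\hat\sigma=1$ is taken whenever it qualifies. Then $\sigma$ is the smaller of $\hat\sigma$ and the largest feasible step. By convexity the first inequality in (2.8) also holds for $\sigma$.

Any index $i$ with $\lambda_i>0$ may be proposed for dropping, with direction $s=c_i/\|c_i\|$. A *pivot rule* is any way of making this choice. It may use the whole history and all the data. The proposal is accepted if
$$b_l-a_l'x_j\ge\|\hat g_j\|\ \text{ for all }l\notin I,\qquad F_k(x_j)-F_k(x_j-\sigma s)>\tfrac12\|\hat g_j\|^2 . \tag{2.9}$$
To explain this test, let $p_k(I)$ denote the minimizer of $F_k$ on $\{x\mid a_i'x=b_i,\ i\in I\}$.

**Lemma 2:** Every iterate of stage $k$ satisfies $F_k(x_j)\le F_k(z_k)+\frac12\delta^2$. If a constraint is dropped from the active set $I$ in stage $k$, then
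$$p_k(I)\in R,\qquad F_k(z_k)<F_k(p_k(I))\le F_k(z_k)+\tfrac12\delta^2 ,$$
and $I$ does not occur again in that stage.

**Proof:** Since $F_k$ decreases during stage $k$, it suffices to prove the first claim at the start of the stage. For $k=0$ it follows from (2.2) and $\|\nabla F_0(x_0)\|\le\delta$.

Suppose that stage $k$ ends at $x_j$. Then $\|x_j-z_k\|\le\delta/4$ by (2.2). By (2.5), $x_j$ minimizes $F_{k+1}(y)-r'y$ on $R$, where $r=(1+\theta)r_j-\theta(x_j-x_0)$. Since
$$\|r\|\le(1+\theta)\delta/4+\theta(D+\delta/4)\le\delta ,$$
(2.2) gives the claim for stage $k+1$.

Next apply (2.2) on the affine set defined by $I$, with $r=\hat g_j$. This yields
$$\|x_j-p_k(I)\|\le\|\hat g_j\|,\qquad F_k(x_j)-F_k(p_k(I))\le\tfrac12\|\hat g_j\|^2 . \tag{2.10}$$
Thus (2.9) implies $p_k(I)\in R$ and $F_k(x_{j+1})<F_k(p_k(I))\le F_k(x_j)$. The remaining claims follow. ∎

## 3. Detailed statement of the algorithm

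Initially $j=k=0$, the set $I$ is empty, and $Z$ is the identity matrix.

**Step 1: Choice of the stage.** Compute $g_j$ and the quantities (2.7). If $k<K$ and $\|r_j\|\le\delta/4$, increase $k$ by one and repeat Step 1.

**Step 2: Choice of the direction and the step size.** If some $\lambda_i$ is positive, let the pivot rule select one such $i$, put $s=c_i/\|c_i\|$ and compute $\sigma$. If (2.9) holds, constraint $i$ is dropped.

If no constraint is dropped, put $s=Hg_j$. Stop if $s=0$, and otherwise compute $\sigma$.

In either case set $x_{j+1}=x_j-\sigma s$.

**Step 3: Updating.**

*Case 1 (the active set is unchanged).* With $y=g_j-\nabla F_k(x_{j+1})$ replace $Z$ by
$$Z+\frac{1}{s'y}\,s\left(\sqrt{\frac{\sigma\,s'y}{s'g_j}}\;g_j-y\right)'Z .$$
This is the product form of the BFGS update of $H$ used in [15].

*Case 2 (constraint $i$ is dropped and none is added).* Append the column $s$ to $Z$, remove $i$ from $I$, and replace each remaining $c_l$ by $c_l-(c_l's)s$.

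*Case 3 (constraints are added and none is dropped).* Treat each new index $i$ in turn. Multiply $Z$ on the right by a Householder matrix so that only the last entry of $a_i'Z$ is nonzero, and delete the last column. Put
$$\hat a=a_i-\sum_{l\in I}(c_l'a_i)a_l,\qquad c_i=\hat a/(\hat a'a_i).$$
Replace $c_l$ by $c_l-(c_l'a_i)c_i$ for $l\in I$, and add $i$ to $I$.

*Case 4 (one constraint is dropped and others are added).* Apply Case 2 and then Case 3.

Increase $j$ by one and return to Step 1.

Apart from at most two line searches, a pass through these steps costs $O(mn+n^2)$ operations, plus $O(n^2)$ for each added constraint.

**Remark:**

i) Let $F$ be merely convex, with continuous bounded Hessian and a minimizer on $R$ within distance $D$ of $x_0$. Apply the algorithm to $(D^2/\varepsilon)F(x)+\frac12\|x-x_0\|^2$. The minimizer of this function is within distance $D$ of $x_0$ and is $\varepsilon$-optimal for $F$. In Theorem 1, $\varepsilon$ enters only through the logarithm $L$.

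ii) A nonrandom problem with feasible $x_0$ can be randomized by adding to each $b_i$ an independent number uniform on $[\tau,2\tau]$. Then $\phi=1/\tau$. By (2.2) every outcome is admissible for $\rho=\tau$ and $D=\max\{\gamma,\tau\}$. The solution violates the original constraints by at most $2\tau$, and its value does not exceed the original optimum.

## 4. The number of active set changes

The first lemma is stated for nonlinear constraints, since it is needed again in Section 6. Let $\Phi$ be a fixed strongly convex function on $E^n$. Let $h_i$, $i\in M$, be fixed convex functions with Lipschitz constant one, and let $b$ be distributed as in Assumption 2.

For $S\subset M$, let $w(S)$ and $v(S)$ be the minimizer and the minimum of $\Phi$ under the constraints $h_i(x)\le b_i$, $i\in S$. Put $v(S)=\infty$ if these are inconsistent. If $v(M)<\infty$, let $\mathcal S$ be the family of all $S$ such that
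$$v(S)\ge v(M)-\tfrac12\delta^2\qquad\text{and}\qquad b_i-h_i(w(M))\le\delta\ \text{ for }i\in S .$$
Otherwise let $\mathcal S$ be empty.

**Lemma 3:** $\mathbb E\max\{|\mathcal S|-1,0\}\le(1+3\phi\delta)^m-1$.

**Proof:** To $S\in\mathcal S$ assign the set
$$W=\{i\notin S\mid b_i-h_i(w(M))\le\delta\}.$$
This assignment is injective. Since $S\subset M-W$, we have $v(M-W)\ge v(M)-\frac12\delta^2$. The point $w(M)$ is feasible for the constraints in $M-W$, so (2.1) gives $\|w(M)-w(M-W)\|\le\delta$. Hence the following event occurs:
$$v(M-W)<\infty\quad\text{and}\quad-\delta\le b_i-h_i(w(M-W))\le2\delta\ \text{ for all }i\in W . \tag{4.1}$$

For a fixed set $W$, the point $w(M-W)$ is determined by the $b_i$ with $i\notin W$. Thus (4.1) has probability at most $(3\phi\delta)^{|W|}$. Sum over all nonempty $W$. ∎

We return to linear constraints. A minimizer on a face may have many multipliers of the wrong sign, so it need not be of the form $w(S)$, and Lemma 3 does not count it. We shall encode such a face by its difference from the optimal face, together with rounded values of some optimal multipliers. A large multiplier has many possible rounded values, but it forces a small slack. These two effects cancel up to a logarithm.

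Let $\Phi$ be differentiable. Let $w=w(M)$ have active set $I^*$ and multipliers $u_i$. Let $p(I)$ be the minimizer of $\Phi$ on $\{x\mid a_i'x=b_i,\ i\in I\}$, whenever this set is nonempty. Denote by $Q$ the number of sets $I\ne I^*$ with
$$p(I)\in R,\qquad\Phi(p(I))\le\Phi(w)+\tfrac12\delta^2 . \tag{4.2}$$
Put $Q=0$ if $R$ is empty or if some $u_i$ exceeds $U\delta$.

**Lemma 4:** If (2.3) holds, then $\mathbb EQ\le4m\phi\delta L$.

**Proof:** Let $I$ be one of the sets counted. Strong convexity and (4.2) give
$$\sum_{i\in I^*}u_i\big(b_i-a_i'p(I)\big)+\tfrac12\|p(I)-w\|^2\le\tfrac12\delta^2 , \tag{4.3}$$
and every term on the left is nonnegative. Define
$$J=I-I^*,\qquad P=I^*-I,\qquad S=I\cap I^*,\qquad q=|P| .$$
For $i\in P$ put $l_i=\lfloor qu_i/\delta\rfloor$, so that $0\le l_i\le qU$.

Consider the auxiliary problem of minimizing
$$\Psi(x)=\Phi(x)+\sum_{i\in P}\frac{l_i\delta}{q}\,a_i'x$$
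under the constraints in $M'=M-(J\cup P)$. Let $\tilde w$ be its solution, $\tilde v$ its value function, and $\tilde{\mathcal S}$ its family from Lemma 3. For given $(J,P,l)$ these objects depend only on the $b_i$ with $i\in M'$. We claim that
$$S\in\tilde{\mathcal S}, \tag{4.4}$$
$$-\delta\le b_i-a_i'\tilde w\le2\delta\quad\text{for }i\in J, \tag{4.5}$$
$$0\le b_i-a_i'p(S\cup J)\le\delta\min\{1,q/(2l_i)\}\quad\text{for }i\in P, \tag{4.6}$$
where the minimum is one if $l_i=0$.

Indeed, the vector
$$r=\nabla\Psi(w)+\sum_{i\in S}u_ia_i=\sum_{i\in P}(l_i\delta/q-u_i)\,a_i$$
has norm at most $\delta$. The point $w$ minimizes $\Psi(y)-r'y$ under the constraints in $S$, and also under those in $M'$. By (2.2),
$$\|w-\tilde w\|\le\delta,\qquad \tilde v(S)\ge\Psi(w)-\tfrac12\delta^2\ge\tilde v(M')-\tfrac12\delta^2 .$$
As the constraints in $S$ are active at $w$, this proves (4.4).

By (4.3), $\|p(I)-w\|\le\delta$. For $i\in J$ we therefore have $0\le b_i-a_i'w\le\delta$, which gives (4.5). For $i\in P$ the slack at $p(I)=p(S\cup J)$ is at most $\delta$, and its product with $u_i\ge l_i\delta/q$ is at most $\frac12\delta^2$. This gives (4.6).

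Since $I=S\cup J$, the number $Q$ is at most the number of tuples $(J,P,l,S)$ which satisfy (4.4)–(4.6). Here $J$ and $P$ are disjoint and not both empty, and $0\le l_i\le qU$.

Fix $(J,P,l)$, and put $t=m\phi\delta L$. Note that $3m\phi\delta\le t\le\frac18$. We expose the right-hand sides in three groups.

1. Those in $M'$ determine $\tilde w$ and $\tilde{\mathcal S}$. By Lemma 3, $\mathbb E|\tilde{\mathcal S}|\le e^t$.
2. Given these, the ones in $J$ satisfy (4.5) with probability at most $(3\phi\delta)^{|J|}$.
3. Now $p(S\cup J)$ is determined for every $S\in\tilde{\mathcal S}$ for which it exists. The right-hand sides in $P$ satisfy (4.6) with probability at most $\prod_{i\in P}\phi\delta\min\{1,q/(2l_i)\}$.

The expected number of sets $S$ completing the tuple is at most the product of these three bounds. For $q\ge1$,
$$\sum_{0\le l\le qU}\min\Big\{1,\frac q{2l}\Big\}\le q+\frac q2(1+\ln U)=\frac{qL}2 .$$
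Sum over $l$, then over $P$ using $\binom mq q^q\le(em)^q$, and then over $J$. This gives
$$\mathbb EQ\le e^t\Big[(1+3\phi\delta)^m\sum_{q\ge0}\Big(\frac{et}2\Big)^q-1\Big]\le e^t\Big[\frac{e^t}{1-et/2}-1\Big].$$
For $t\le\frac18$ we have $e^t\le1+1.07t\le1.14$ and $(1-et/2)^{-1}\le1+1.64t$. The right-hand side is therefore at most $4t$. ∎

**Theorem 1:** Let Assumptions 1 and 2 and condition (2.3) hold. There is a random variable $N$, depending only on $b$, with
$$\mathbb EN\le10\,m\phi DL^2 ,$$
such that under every pivot rule the algorithm drops a constraint at most $N$ times and adds one at most $n+N$ times.

**Proof:** Let $Q_k$ be the variable of Lemma 4 for $\Phi=F_k$, and put $N=Q_0+\dots+Q_K$. By (2.6) and Lemma 2, stage $k$ contains at most $Q_k$ drops. By Lemma 4 and (2.4),
$$\mathbb EN\le8m\phi DL\,\theta(K+1)\le10\,m\phi DL^2 .$$
The active set is initially empty and never has more than $n$ elements. This bounds the number of additions. ∎

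The proof uses neither $\kappa$ nor the BFGS formula. Between drops one may use any feasible steps that retain the active constraints and do not increase $F_k$.

**Example:** The factor $\phi D$ cannot be replaced by a smaller power. For $0<\tau\le1$ let
$$F(\xi,\zeta)=(\xi-1)^2+\zeta^2+\tau^2\sin(\xi/\tau)\sin(\zeta/\tau).$$
Impose the single constraint $\zeta\le b$, with $b$ uniform on $[\tau/10,\tau/5]$. Take $x_0=0$, $\kappa=3$, $\rho=\tau/10$, $D=\gamma=2$ and $\phi=10/\tau$. Every $b$ is admissible, and (2.3) gives $4\theta=\delta\le\tau/240$.

With $\beta=\alpha_k/(1+\alpha_k)$, the unconstrained minimizer of $F_k$ satisfies
$$\xi=2\beta-\beta\tau\cos(\xi/\tau)\sin(\zeta/\tau),\qquad \zeta=-\beta\tau\sin(\xi/\tau)\cos(\zeta/\tau).$$
Let $\frac13\le\beta<\frac12$. Then $|\zeta|\le\tau/2$ and $|\xi-2\beta|\le\tau/4$. Since $\cos^2\frac12>\frac34$, we obtain the following.

- If $2\beta/\tau$ is within $\frac14$ of $-\pi/2$ modulo $2\pi$, then $\zeta>\tau/4$. The constraint is active at the end of the stage, for otherwise the iterate would be within $\delta/4$ of $(\xi,\zeta)$ and hence infeasible.
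- If it is within $\frac14$ of $\pi/2$ modulo $2\pi$, then $\zeta<-\tau/4$ and $z_k=(\xi,\zeta)$. The constraint is inactive at the end of the stage.

The number $2\beta/\tau$ traverses an interval of length $1/(3\tau)$ in steps smaller than $\frac14$. Hence there are at least $1/(6\pi\tau)-3\ge\phi D/400-3$ drops, while $L=O(\ln(\phi D))$ for the largest $\theta$.

## 5. Superlinear convergence

We next bound the work done between changes of the active set. Let $\omega$ be the minimum of $|b_i-a_i'p_k(I)|$ over all $k$, all sets $I$ with independent rows, and all $i\notin I$. Since $p_k(I)$ does not depend on $b_i$,
$$\Pr(\omega\le t)\le2\phi t\,m2^m(K+1). \tag{5.1}$$
In particular $\omega>0$ with probability one. Put
$$\delta_3=\delta_1(1-\delta_2),\qquad\varepsilon=\frac{\delta_3\min\{\omega,\delta\}}{4\kappa^2}.$$
For an iterate of stage $k$ with active set $I$, put $e_j=F_k(x_j)-F_k(p_k(I))$.

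**Lemma 5:** If $\omega>0$ and $e_j\le\frac12\varepsilon^2$, then one of the following holds:

i) the stage ends at $x_j$;

ii) a constraint is dropped at $x_j$;

iii) $k=K$, the set $I$ is the active set of $z$, and it never changes again.

**Proof:** Write $p=p_k(I)$. By (2.1), $\|x_j-p\|\le\varepsilon$, and therefore $\|\hat g_j\|\le\kappa\varepsilon$. For $i\notin I$ the slack at $p$ is at least $-\varepsilon>-\omega$, and hence at least $\omega$. Thus $p\in R$, and the slacks of these constraints at $x_j$ are at least $\omega/2\ge\|\hat g_j\|$.

For $i\in I$ put $s_i=c_i/\|c_i\|$. The projection of $\nabla F_k(p)$ onto the subspace belonging to $I-\{i\}$ is a multiple of $s_i$. By (2.2),
$$|s_i'\nabla F_k(p)|\ge\|p-p_k(I-\{i\})\|\ge\omega .$$
Hence $s_i'g_j$ has the same sign as $s_i'\nabla F_k(p)$ and has modulus at least $\omega/2$.

Suppose first that no $\lambda_i$ is positive. Then $p=z_k$ and $\|r_j\|=\|\hat g_j\|\le\delta/4$. For $k<K$ this gives i). For $k=K$ the next iterate, if there is one, lies in the same affine set and has a smaller value. It is again within $\varepsilon$ of $p$, so no constraint is added. Induction gives iii).

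Now suppose that the stage does not end and that the pivot rule proposes an index $i$. The largest feasible step along $s_i$ is at least $\omega/2$, and (2.8) gives $\hat\sigma\ge(1-\delta_2)\omega/(2\kappa)$. The decrease is therefore at least
$$\delta_3\omega^2/(4\kappa)>\tfrac12\kappa^2\varepsilon^2\ge\tfrac12\|\hat g_j\|^2 .$$
Thus (2.9) holds. ∎

In particular, the algorithm can stop only at $z$.

**Theorem 2:** Let Assumptions 1 and 2 and condition (2.3) hold. For almost every admissible $b$ and every pivot rule there is an index $j_0$ from which on $k=K$ and the active set is that of $z$. Moreover,
$$\mathbb E\,j_0=O\Big(\kappa^2\,(n+L/\theta)\,\big(m+L+\ln(\kappa/\theta)\big)\Big),$$
where the constant depends only on $\delta_1$ and $\delta_2$. For the largest $\theta$ allowed by (2.3) one has $1/\theta=\max\{2,16m\phi DL\}$.

If in addition $G$ is Lipschitz continuous, then either the algorithm stops at $z$, or the step size is eventually one and $x_j\to z$ superlinearly.

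**Proof:** Let $j_0$ be the first index at which $e_j\le\frac12\varepsilon^2$ and iii) holds. Until it is shown to be finite, the estimates below refer to an arbitrary finite number of initial iterations preceding $j_0$.

Let $B$ be the inverse of $H$ on $T$. Following Byrd and Nocedal [4], consider
$$\psi=\operatorname{tr}(B/\kappa)-\ln\det(B/\kappa)-\dim T\ \ge0 .$$
Initially $\psi\le n\ln\kappa$. Dropping a constraint adjoins an eigenvalue one to $B$, and so increases $\psi$ by at most $\ln\kappa$. Adding a constraint restricts the quadratic form $B$ to a hyperplane of $T$. This does not increase $\psi$, since the determinant of a positive definite matrix is at most a diagonal entry times the complementary minor.

In Case 1 put
$$d=\sigma s,\qquad q=\frac{d'Bd}{\|d\|^2},\qquad\chi_j=\frac{(g_j's)^2}{\|\hat g_j\|^2\|s\|^2}.$$
We have $Bs=\hat g_j$, $\|y\|^2\le\kappa\,y'd$ and $y'd\ge\|d\|^2$. The BFGS update changes the trace of $B$ by at most $\|y\|^2/y'd-q/\chi_j$, and multiplies the determinant by $y'd/d'Bd$. Hence $\psi$ changes by at most
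$$1-\frac q{\kappa\chi_j}+\ln q\le\ln(\kappa\chi_j)\le\kappa\chi_j-1 .$$
The number of Case 1 iterations is therefore at most
$$(n+N)\ln\kappa+\kappa\sum\chi_j , \tag{5.2}$$
where the sum extends over these iterations.

The Case 1 iterations form at most $Y=K+1+n+2N$ runs of consecutive indices with fixed $k$ and $I$. There are at most $Y$ other iterations. By (2.8) and (2.10), a Case 1 iteration decreases $F_k$ by at least
$$\delta_3\chi_j\|\hat g_j\|^2/\kappa\ge2\delta_3\chi_je_j/\kappa .$$

By Lemma 2, all iterates are within $D+\delta\le2D$ of $x_0$. Thus $e_j\le\frac12\Gamma^2$, where $\Gamma=\gamma+2\kappa D$. By Lemma 5, $e_j>\frac12\varepsilon^2$ at each Case 1 iteration before $j_0$. Treating the last iteration of a run separately, we find that the run contributes at most $1+(\kappa/\delta_3)\ln(\Gamma/\varepsilon)$ to the sum in (5.2). Consequently $j_0$ is finite, and
$$j_0=O\big(\kappa^2Y\ln(\Gamma/\varepsilon)\big)=O\Big(\kappa^2Y\big(L+\ln(\kappa/\theta)+X\big)\Big), \tag{5.3}$$
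where $X=\max\{0,\ln(\delta/\omega)\}$.

Put $V=2^m(K+1)$. Then $N\le V$ and $Y\le n+3V$. By Lemma 4 and (2.3), $\mathbb EY\le n+2(K+1)$. By (5.1) and (2.3), $\Pr(X>t)\le Ve^{-t}$ for $t\ge0$. Hence
$$\mathbb E(XY)\le2\ln V\cdot\mathbb EY+(n+3V)\int_{2\ln V}^\infty Ve^{-t}\,dt\le2\ln V\cdot\mathbb EY+n+3 .$$
Together with (5.3) and (2.4) this proves the bound on $\mathbb E j_0$.

From $j_0$ on, the algorithm is the unconstrained BFGS method on an affine set on which $z$ minimizes $F$. Powell's theorem [14] applies to a uniformly convex function with bounded, Lipschitz continuous Hessian. It states that, for any starting point and any positive definite initial matrix, BFGS with the rule (2.8), $\delta_1<\frac12$ and preference for the unit step eventually takes unit steps and converges superlinearly. This gives the last assertion. ∎

## 6. Nonlinear constraints

Finally consider the problem
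$$\min\{F(x)\mid h_i(x)\le b_i,\ i\in M\},$$
where $F$ is strongly convex on $E^n$ and the $h_i$ are convex with Lipschitz constant one. No differentiability is required, and $\gamma$ is now the norm of a subgradient of $F$ at $x_0$. Assumption 2 and admissibility are read with $h_i(x)$ in place of $a_i'x$.

In stage $k$ we use the notation $w(S)$ and $v(S)$ of Section 4 with $\Phi=F_k$. The *exchange method* starts with an empty set $S$ and repeats the following:

1. Compute $w(S)$ and delete from $S$ the constraints that are inactive there. By convexity this does not change $w(S)$.
2. If $w(S)$ violates some constraints, add one of them to $S$. This is called an exchange.
3. If it violates none, pass to the next stage with the same $S$, or stop if $k=K$.

The method is a nonlinear relative of the dual method of Goldfarb and Idnani [8]. An exchange increases $v(S)$ strictly, so the method stops at $z$. We count exchanges, not the work of solving the subproblems.

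**Theorem 3:** Let the problem be as above and let Assumption 2 hold.

i) If (2.3) holds, then for every rule of selecting a violated constraint the expected number of exchanges is at most $10\,m\phi DL$.

ii) Suppose that the density $f_i$ of each $b_i$ satisfies $f_i(t)\le\phi\Pr(b_i\le t)$, as it does for Laplace or logistic noise of scale $1/\phi$. If (2.3) holds with $n+1$ in place of $m$, then for every rule the expected number of exchanges is at most $12(n+1)\phi DL$.

iii) If a most violated constraint is always selected, the stages need not be small. With $\theta=1$, and $K\ge0$ the least integer such that $2^{-K}\gamma\le D$, the expected number of exchanges is at most $(K+1)\big((m\phi D)^2+2\big)$.

**Proof:** As before, $\|z_k-x_0\|\le D$. Suppose that stage $k$ ends with the set $S$. By (2.5), $z_k$ minimizes $F_{k+1}(y)-r'y$ under the constraints in $S$, where $r=-\theta(z_k-x_0)$. Since $z_k$ is feasible, (2.2) shows that stage $k+1$ starts with
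$$v(S)\ge F_{k+1}(z_k)-\tfrac12\theta^2D^2\ge v(M)-\tfrac12\theta^2D^2 .$$
The same argument applies to stage $0$, with the point $x_0$ and $\|r\|=\alpha_0\gamma$. Thus throughout every stage $v(M)-v(S)\le\frac12\delta^2$ in cases i) and ii), and $v(M)-v(S)\le\frac12D^2$ in case iii).

i) By (2.1), every point $w(S)$ of the stage is within $\delta$ of $w(M)$. The sets $S$ obtained after the deletions are therefore distinct members of $\mathcal S$, and the stage has at most $|\mathcal S|-1$ exchanges. By Lemma 3 their expected number is at most $e^{3m\phi\delta}-1\le4m\phi\delta$. Now sum over the stages and use (2.4).

ii) The distribution function $P_i$ of $b_i$ satisfies $P_i(t+s)\le e^{\phi s}P_i(t)$ for $s\ge0$. Since $(n+1)\phi\delta\le\frac1{24}$,
$$\Pr(t-\delta\le b_i\le t+2\delta)\le(e^{2\phi\delta}-e^{-\phi\delta})P_i(t)\le4\phi\delta\,P_i(t).$$
Call $W$ *violated* if $w(M-W)$ exists and violates every constraint in $W$. By independence, the probability of (4.1) is at most $(4\phi\delta)^{|W|}$ times the probability that $W$ is violated.

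For every $b$ there are at most $(n+1)^q$ violated sets of size $q$. We recall the argument, which is due to Matoušek [13]. For $S\subset M$, apply Helly's theorem to $\{x\mid\Phi(x)<v(S)\}$ and the constraint sets indexed by $S$. This gives a subset $S^*\subset S$ with at most $n+1$ elements and $v(S^*)=v(S)$. Fix one for each $S$.

If $W$ is violated and $W'$ is a proper subset of $W$, then $v(M-W')>v(M-W)$. Hence $(M-W')^*$ contains an element of $W-W'$. Thus $W$ can be built from the empty set by $q$ choices, each among at most $n+1$ indices.

The proof of Lemma 3 now bounds the expected number of exchanges in a stage by
$$\sum_{q\ge1}\big(4(n+1)\phi\delta\big)^q\le\tfrac{24}5(n+1)\phi\delta .$$
Again (2.4) gives the assertion.

iii) By (2.1) and the Lipschitz condition, adding a constraint that is violated by more than $1/(m\phi)$ raises $v(S)$ by more than $\frac12(m\phi)^{-2}$. A stage has at most $(m\phi D)^2$ such exchanges.

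At any other exchange, let $W$ be the nonempty set of constraints violated at $w(S)$. Then $w(S)=w(M-W)$, and
$$0<h_i(w(M-W))-b_i\le1/(m\phi)\quad\text{for all }i\in W .$$
Different exchanges of a stage give different sets $W$. For fixed $W$ the displayed event has probability at most $m^{-|W|}$. The expected number of these exchanges in a stage is therefore at most $(1+1/m)^m-1<2$. ∎
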